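# Strongly polynomial exchange algorithms for best approximation in the Chebyshev norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best uniform approximations on a finite set are usually computed by exchange algorithms, which are fast in practice but come with no polynomial bound on the number of exchanges. We construct an exchange algorithm whose nodes move in one direction only. For an $n\times r$ matrix $V$ of rank $r$ with nonnegative maximal minors, it solves the system $\alpha\le Vu\le\beta$, or proves it inconsistent, in at most $r(n-r)$ exchanges. This answers Smale's ninth problem for totally nonnegative matrices. It also yields a strongly polynomial algorithm for best uniform approximation by polynomials of arbitrary degree on arbitrary points, by any Haar system, and by splines with fixed knots. We then extend the method to rational functions and compute, in strongly polynomial time, both the least degree that achieves a given accuracy and the exact optimal error for a given degree.

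## 1 Introduction

Uniform approximation on a finite set is a basic step in function evaluation, filter design and entrywise approximation of matrices. For $V\in\mathbb R^{n\times r}$ and $a\in\mathbb R^n$, the problem is

$$
\|a-Vu\|_\infty\to\min_{u\in\mathbb R^r}. \tag{1}
$$

Alternating minimization for low-rank Chebyshev approximation solves (1) for every row and column at every iteration. For this purpose Morozov, Zheltkov and Osinsky [1] accelerated the exchange algorithm of [2] to $O(r^3+Inr)$ operations, where $I$ is the number of exchanges. Their termination argument bounds $I$ only by the number of $(r+1)$-element sets of rows.

This raises the question of whether some exchange method solves (1) exactly in a number of operations polynomial in $n$ and $r$ alone. For arbitrary $V$, deciding whether

$$
\alpha_j\le (Vu)_j\le\beta_j,\qquad j=1,\dots,n, \tag{2}
$$

has a solution within such a bound is Smale's ninth problem [3]. To our knowledge, the question was open even for the classical case of algebraic polynomials on arbitrary points.

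We answer it for the classical families of univariate approximation theory.

1. If the maximal minors of $V$ have one sign, with zeros allowed, then (2) is decided in at most $r(n-r)$ exchanges, each of cost $O(nr)$ (Theorem 1). In particular, systems of linear inequalities with a totally nonnegative matrix are solvable in strongly polynomial time.
2. For the same matrices, (1) is solved exactly in $O(n^3r^3\log n)$ operations (Theorem 2). This includes polynomials, Haar systems and splines, with arbitrary positive weights.
3. For rational functions, the least degree that achieves a given accuracy and the optimal error for a given degree are computable in strongly polynomial time (Theorem 3).

The algorithms are deterministic and need no nondegeneracy or conditioning assumptions. They read the inequalities from left to right and keep an approximant that touches the lower and upper bounds alternately. Every exchange moves a point of contact to the right, which bounds the number of exchanges.

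Section 2 reviews earlier work and Section 3 collects the required facts about minors. Section 4 treats (2), Section 5 treats (1), and Section 6 treats rational functions. Section 7 discusses the remaining questions. The proofs for Section 6 are in the Appendix.

## 2 Related work

Exchange algorithms originate with Remez [4], and Stiefel [5] related the discrete version to the simplex method. A modern implementation is described in [6]. These methods, like those of [1, 2], keep $r+1$ indices and increase a lower bound for the error. The equioscillation criterion of [1] involves the signs of the maximal minors of $V$. It becomes ordinary alternation when these signs agree, which is the case studied here. For the theory of discrete Chebyshev systems see [7].

Problem (1) is a linear program, so it is solvable in time polynomial in the bit length of the data. Without dependence on the bit length, it is solvable in linear time for fixed $r$ [8], and in expected time subexponential in $r$ by randomized methods [9]. Tardos's algorithm [10] depends only on the bit length of the matrix, so it covers unweighted polynomial approximation on equispaced points. The bounds in [11, 12] depend on condition numbers of the matrix, which are unbounded for Vandermonde matrices of fixed size. Strongly polynomial algorithms are also known for matrices with at most two nonzero entries in each row or in each column [13]. These results do not give a strongly polynomial bound for arbitrary points and degrees.

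The closest predecessor of our method is O'Rourke's algorithm for fitting a straight line between data ranges [14]. It concerns $r=2$ and maintains the extreme admissible lines. The approximants we maintain are discrete versions of Karlin's snakes [15]. Pivoting in one direction also underlies the planar flow algorithm of Ford and Fulkerson [16] and the method of Pang and Chandrasekaran [17] for special complementarity problems. The latter suggested the monotonicity used here. To pass from (2) to (1) we use Megiddo's parametric search [18].

For discrete rational approximation, the differential correction algorithm [19] solves a sequence of linear programs, and [20] fits data ranges by quadratic programming. Here the data enter the constraint matrix, so Tardos's theorem does not give a strongly polynomial bound even on equispaced points. Our algorithm raises the degree only when forced to, in the spirit of the Berlekamp–Massey algorithm [21].

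## 3 Preliminaries

For an ordered set of indices $J$, let $V(J)$ be the matrix formed by the corresponding rows of $V$. We write $\|A\|_C=\max_{i,j}|a_{ij}|$.

An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and if on rational input all intermediate numbers have polynomial bit length. Gaussian elimination has this property.

**Definition 1.** A matrix $V\in\mathbb R^{n\times r}$ is *weakly Haar* if it has rank $r$ and $\det V(J)\ge0$ for every increasing sequence $J$ of $r$ indices. A matrix is *totally nonnegative* if all its minors, of every order, are nonnegative.

The Vandermonde matrix of increasing points is weakly Haar. So is the collocation matrix of any continuous Haar system on an interval, after a possible change of sign of one column. A maximal independent set of columns of a totally nonnegative matrix forms a weakly Haar matrix with the same column space. This applies to B-spline collocation matrices [22]. Multiplying rows by positive weights preserves these properties.

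Let $V$ be weakly Haar. Let $g_1<\dots<g_r$ be the indices of the rows that are not linear combinations of earlier rows, and put $g_{r+1}=n+1$. The rank of the first $m$ rows is

$$
s(m)=|\{k:g_k\le m\}|.
$$

Multiplying $V$ on the right by $V((g_1,\dots,g_r))^{-1}$ preserves the column space and the signs of the maximal minors. We may therefore assume that row $g_k$ is the $k$-th unit vector, and we then call $V$ *normalized*. Let $\Delta(j_1,\dots,j_s)$ be the minor in rows $j_1,\dots,j_s$, taken in this order, and the first $s$ columns. The empty minor equals $1$.

**Lemma 1.** *Let $V$ be normalized and $s=s(m)$. The first $m$ rows vanish outside the first $s$ columns, and $\Delta(j_1,\dots,j_s)\ge0$ whenever $j_1<\dots<j_s\le m$.*

*Proof.* These rows are combinations of rows $g_1,\dots,g_s$, which gives the first claim. The sequence $J=(j_1,\dots,j_s,g_{s+1},\dots,g_r)$ is increasing. The matrix $V(J)$ is block diagonal with determinant $\Delta(j_1,\dots,j_s)$. ∎

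Suppose that the bounds $\alpha_j\le\beta_j$ are finite. To describe alternating contacts, put

$$
b_j^k=\begin{cases}\beta_j,&k\text{ even},\\ \alpha_j,&k\text{ odd}.\end{cases}
$$

A vector $p$ satisfies the $j$-th inequality exactly when $(-1)^k(p_j-b_j^k)\le0$ for both parities of $k$. The next lemma is a form of the de la Vallée Poussin bound.

**Lemma 2.** *Let $s=s(m)$ and $j_1<\dots<j_{s+1}=m$, and let rows $j_1,\dots,j_s$ be independent. Suppose that for some $p=Vu$ and $\kappa\in\{0,1\}$,*

$$
p_{j_k}=b_{j_k}^{k+\kappa}\quad(1\le k\le s),\qquad
(-1)^{s+1+\kappa}\bigl(p_m-b_m^{s+1+\kappa}\bigr)>0 .
$$

*Then the inequalities (2) with indices $j_1,\dots,j_{s+1}$ are inconsistent.*

*Proof.* Let $D_k$ be the minor $\Delta$ on these rows with $j_k$ omitted. By Lemma 1 we have $D_k\ge0$ and $D_{s+1}>0$. For any $p'=Vu'$, the restriction of $p-p'$ to these rows is a combination of the first $s$ columns. Laplace expansion therefore gives

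$$
\sum_{k=1}^{s+1}(-1)^{k+\kappa}D_k\,(p_{j_k}-p'_{j_k})=0 .
$$

If $p'$ satisfied the inequalities, all terms would be nonnegative and the last would be positive. ∎

## 4 Sweep algorithm for two-sided inequalities

The algorithm keeps a vector $u$, its image $p=Vu$, and indices $z_k$ called *nodes*. After row $m$ has been processed, the following holds with $s=s(m)$.

> **Invariant.** The vector $p$ satisfies the first $m$ inequalities. The nodes $z_1<\dots<z_s\le m$ index independent rows, and $p_{z_k}=b_{z_k}^k$ for all $k$.

For $m=0$ we take $u=0$ and no nodes.

### 4.1 Adding one inequality

Assume that the invariant holds for $m-1$, and let $s=s(m-1)$.

If $m=g_{s+1}$, then $p_m=u_{s+1}$, and the earlier entries of $p$ do not depend on $u_{s+1}$. Setting $u_{s+1}=b_m^{s+1}$ and $z_{s+1}=m$ restores the invariant.

Otherwise $s(m)=s$. If $\alpha_m\le p_m\le\beta_m$, nothing needs to change. If the inequality is violated and either $s=0$ or

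$$
(-1)^{s+1}(p_m-b_m^{s+1})>0, \tag{3}
$$

then Lemma 2 applies to $(z_1,\dots,z_s,m)$, and the system is inconsistent.

In the remaining case $s\ge1$ and

$$
(-1)^s(p_m-b_m^s)>0. \tag{4}
$$

We release the last node and keep the contacts at $z_1,\dots,z_{s-1}$. Define

$$
q_j=(-1)^{s-1}\Delta(z_1,\dots,z_{s-1},j). \tag{5}
$$

Expansion along the last row shows that $q=Vy$, where $y$ is a vector of cofactors supported on the first $s$ coordinates. The vector $q$ vanishes at the retained nodes.

For any other $j\le m$, let $k(j)$ be the number of retained nodes smaller than $j$. Sorting the rows in (5) takes $s-1-k(j)$ transpositions, so Lemma 1 gives

$$
(-1)^{k(j)}q_j\ge0. \tag{6}
$$

Let $t\ge0$ be the largest number such that

$$
\alpha_j\le p_j+tq_j\le\beta_j\quad(j<m),\qquad
(-1)^s(p_m+tq_m-b_m^s)\ge0 . \tag{7}
$$

The retained rows are independent and the first $m-1$ rows have rank $s$. Hence $q_j\ne0$ for some $j<m$, and $t$ is finite. Replace $u$ by $u+ty$.

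If now $p_m=b_m^s$, then $q_m\ne0$. Thus rows $z_1,\dots,z_{s-1},m$ are independent, and setting $z_s=m$ restores the invariant.

Otherwise (4) still holds, and the motion was stopped by an index $j<m$ with $q_j\neq0$. By (6), the bound that stopped it is $b_j^{k}$ with $k=k(j)$. We call such an index *blocking*. Rows $z_1,\dots,z_{s-1},j$ are independent, and there are two possibilities.

- **If $k\ge1$,** the new contact is on the same side as the contact at $z_k$, the nearest retained node to its left. Replace $z_k$ by $j$. The retained nodes are still increasing and independent, and they have the required contacts. We repeat the step from (5).
- **If $k=0$,** Lemma 2 applies to $(j,z_1,\dots,z_{s-1},m)$ with $\kappa=1$, and the system is inconsistent.

### 4.2 Final algorithm

**Algorithm 1.** Sweep.

*Input:* a normalized weakly Haar matrix $V$ and finite bounds $\alpha\le\beta$.
*Output:* a solution $u$ of (2), or the index set $J$ of an inconsistent subsystem.

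1. Set $u=0$ and $s=0$.
2. For $m=1,\dots,n$, apply the first applicable rule.
   - If $m=g_{s+1}$, increase $s$ by one and set $z_s=m$, $u_s=b_m^s$.
   - If $\alpha_m\le p_m\le\beta_m$, do nothing.
   - If $s=0$ or (3) holds, return $J=(z_1,\dots,z_s,m)$.
   - Otherwise repeat:
     - compute $y$ and $t$ from (5) and (7), and set $u\leftarrow u+ty$;
     - if $p_m=b_m^s$, set $z_s\leftarrow m$ and go to the next $m$;
     - let $j$ be the smallest blocking index and $k=k(j)$;
     - if $k=0$, return $J=(j,z_1,\dots,z_{s-1},m)$, and otherwise set $z_k\leftarrow j$.
3. Return $u$.

An *exchange* is an assignment that changes an existing node.

**Theorem 1.** *Let $V\in\mathbb R^{n\times r}$ be weakly Haar. After at most $r(n-r)$ exchanges, Algorithm 1 returns a solution of (2) or an inconsistent subsystem with at most $r+1$ indices. Including normalization, it takes $O(n^2r^2)$ operations and is strongly polynomial. The same bounds hold if some $\alpha_j=-\infty$ or $\beta_j=+\infty$.*

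*Proof.* Correctness was shown in Section 4.1. Every exchange strictly increases one node, even when $t=0$. The node $z_k$ starts at $g_k\ge k$. An exchange at row $m$ sets it to at most $m-(s-k)$. Since $m<g_{s+1}$, we have $m\le n-r+s$, and hence $z_k\le n-r+k$. Each node therefore changes at most $n-r$ times.

To implement the steps, keep the inverse and the determinant of an $s\times s$ submatrix $B$ in the first $s$ columns. Its rows are $z_1,\dots,z_{s-1}$ and one additional row, initially $z_s$. The first $s$ coordinates of $y$ form the last column of $(-1)^{s-1}(\det B)B^{-1}$.

An exchange replaces the last row of $B$ by row $m$ or row $j$. In the second case it also swaps rows $k$ and $s$. The new matrix is nonsingular because the corresponding entry of $q$ is nonzero, so the update costs $O(r^2)$. Computing $q$ and $t$ costs $O(nr)$. Creating a node replaces $B$ by $\operatorname{diag}(B,1)$. Normalization costs $O(nr^2)$, and the operation count follows.

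After every step, $p$ equals one of its bounds on each row of $B$. By Cramer's rule, $u$, $B^{-1}$ and all quantities computed from them in one step have polynomial bit length.

Finally, replace infinite bounds by $\pm M$. Once the preceding choices are fixed, $y$ is independent of $M$, while $u$ and $t$ are affine in $M$. We can therefore run the algorithm for all sufficiently large $M$ at once by comparing affine functions lexicographically. If it succeeds, substitute a value of $M$ larger than all the roots met in these comparisons. If it fails, the returned subsystem is inconsistent for all large $M$, and hence also with infinite bounds. ∎

**Corollary 1.** *Let $A\in\mathbb R^{n\times r}$ be totally nonnegative. Every system*

$$
\alpha\le Ax\le\beta,\qquad \alpha'\le x\le\beta',
$$

*with finite or infinite bounds, can be solved or shown inconsistent in strongly polynomial time, using $O((n+r)^2r^2)$ operations. In particular, this holds for $Ax=b$, $x\ge0$.*

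*Proof.* We use a standard embedding (see [23]). Let $e_1,\dots,e_r$ be the unit vectors. Form $V$ by placing the rows $(-1)^{c-1}e_c^T$ above $A$, in the order $c=r,r-1,\dots,1$. Expand a maximal minor successively along the added rows that it contains. At each expansion the sign of the entry cancels the cofactor sign, so the result is a minor of $A$ or $1$. Thus $V$ is weakly Haar, and Theorem 1 applies. ∎

## 5 Best uniform approximation algorithm

Let $E$ be the optimal value of (1). For $h\ge0$, one sweep with $\alpha_j=a_j-h$ and $\beta_j=a_j+h$ decides whether $h\ge E$. The least squares residual $w$ satisfies $E\le\|w\|_\infty\le\sqrt n\,E$. Bisection therefore reaches error $(1+\varepsilon)E$ in $O(\log(n/\varepsilon))$ sweeps. Parametric search removes the dependence on $\varepsilon$.

**Theorem 2.** *Let $V\in\mathbb R^{n\times r}$ be weakly Haar and $a\in\mathbb R^n$. An exact solution of (1) can be computed in strongly polynomial time, with $O(n^2r^2\log n)$ exchanges and $O(n^3r^3\log n)$ operations. If $E>0$, the algorithm also returns at most $r+1$ rows on which the best approximation error equals $E$.*

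*Proof.* One sweep detects the case $E=0$. Otherwise put $h_-=0$ and $h_+=\|a\|_\infty$. We simulate Algorithm 1 with symbolic $h$ while maintaining two properties:

- $h_-<E\le h_+$;
- all choices made so far are the same for every $h\in(h_-,h_+)$.

On this interval, $y$ and $q$ are constant and $u$ is affine in $h$. The next choice either compares $p_m$ with its bounds or selects the smallest of at most $n$ ratios in (7). In both cases it is determined by the signs of $O(n^2)$ affine functions of $h$.

Sort the roots of the nonconstant functions that lie in $(h_-,h_+)$. Binary search with $O(\log n)$ ordinary sweeps shrinks the interval so that it contains no root and still satisfies $h_-<E\le h_+$. The next choice is now constant on the interval, and the simulation continues.

The simulation ends after $O(nr)$ choices, with the same outcome for all $h\in(h_-,h_+)$. Values just above $h_-$ are smaller than $E$, so this outcome is an index set $J$ that is inconsistent throughout the interval. Hence $E=h_+$, and the best error on $J$ is also $E$. A last sweep with $h=h_+$ gives the solution.

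We have used $O(nr\log n)$ sweeps, and their cost dominates that of sorting. By Cramer's rule, each affine function above has coefficients of polynomial bit length in the original input. The same is then true of every trial value of $h$. ∎

Applied row by row, Theorem 2 minimizes $\|A-UV^T\|_C$ over $U$ in strongly polynomial time whenever the fixed factor $V$ is weakly Haar.

## 6 Approximation by rational functions

Let $\xi_1<\dots<\xi_n$ and $\alpha_i<\beta_i$. We look for polynomials $p,q$ of degree at most $d$ such that

$$
\alpha_i\,q(\xi_i)<p(\xi_i)<\beta_i\,q(\xi_i),\qquad i=1,\dots,n. \tag{8}
$$

These inequalities force $q(\xi_i)>0$. For $a\in\mathbb R^n$ define

$$
E_d=\inf\Bigl\{\max_i\Bigl|a_i-\frac{p(\xi_i)}{q(\xi_i)}\Bigr|:\ \deg p,\deg q\le d,\ \ q(\xi_i)>0\text{ for all }i\Bigr\}.
$$

The infimum need not be attained. For $h>0$, we have $E_d<h$ exactly when (8) is solvable with bounds $a_i\mp h$. The signs of the minors of (8) depend on the data, so Theorem 1 does not apply. The sweep still works once we add a second type of exchange.

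### 6.1 Method description

For $v,w\in\mathbb R^2$ put $[v,w]=v_1w_2-v_2w_1$. Let $\Gamma_d$ be the space of pairs $\gamma=(q,p)$ of polynomials of degree at most $d$, and let $\Gamma_{-1}=\{0\}$. Fix $N=2n$ points $x_1<\dots<x_N$ and nonzero vectors $c_1,\dots,c_N\in\mathbb R^2$. We first solve the system

$$
\lambda_j(\gamma):=[c_j,\gamma(x_j)]\ge0\quad(j=1,\dots,N),\qquad \gamma\ne0. \tag{9}
$$

We assume that it is *generic*: for every $d$, any at most $2d+2$ of the functionals $\lambda_j$ are independent on $\Gamma_d$. The Appendix reduces (8) to this case.

Let $m(\gamma)$ be the first index with $\lambda_j(\gamma)<0$, or $N+1$ if there is none.

**Definition 2.** Let $\sigma=\pm1$. An increasing sequence $(z_1,\dots,z_l)$ is a *$\sigma$-alternance* of $\gamma$ if

$$
\gamma(x_{z_k})=\tau_kc_{z_k},\qquad \sigma(-1)^k\tau_k\ge0\qquad(k=1,\dots,l).
$$

A *state of degree $d$* is a triple $(\gamma,Z,\sigma)$ in which $\gamma\in\Gamma_d$ is nonzero and $Z$ is a $\sigma$-alternance of $\gamma$ of length $2d$, with all nodes smaller than $m(\gamma)$.

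Consider a state with $m=m(\gamma)\le N$. Put

$$
\omega(x)=\prod_{z\in Z}(x-x_z),\qquad
\Gamma_Z=\{\eta\in\Gamma_d:\lambda_z(\eta)=0\text{ for all }z\in Z\}.
$$

The coefficients $\tau_k$ are linear functionals on $\Gamma_Z$. Choose $\eta\in\Gamma_Z$ with

$$
[\gamma,\eta]=-\sigma\omega,\qquad\lambda_m(\eta)=1. \tag{10}
$$

A *step* first replaces $\gamma$ by $\gamma+t\eta$. Here $t$ is the largest number in $[0,-\lambda_m(\gamma)]$ that preserves $\lambda_j\ge0$ for all $j<m$ and $\sigma(-1)^k\tau_k\ge0$ for all $k$. By maximality of $t$, one of the following cases then occurs, and we apply the first that does.

- **(R1)** $\lambda_m(\gamma)=0$. Keep $Z$ unchanged.
- **(R2)** $\lambda_j(\gamma)=0>\lambda_j(\eta)$ for some $j<m$. Let $k$ be the number of nodes smaller than $j$. If $k\ge1$, replace $z_k$ by $j$. If $k=0$, stop with the sequence $Y=(j,Z)$.
- **(R3)** $\tau_k(\gamma)=0>\sigma(-1)^k\tau_k(\eta)$ for some $k$. Let $j$ be the first index after $z_k$ that is not a node. Multiply $\gamma$ by $(x-x_j)/(x-x_{z_k})$, remove $z_k$ from $Z$, and insert $j$ in increasing order.

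Ties are resolved by the smallest index. Case (R3) is the new exchange: the numerator and denominator have acquired a common zero, and we move this zero to the right. A *pass* repeats steps until it stops in (R2).

**Algorithm 2.** Rational sweep.

*Input:* a generic system (9).
*Output:* a solution of least degree.

Return $\gamma$ as soon as $m(\gamma)=N+1$.

1. Set $d=0$, $\gamma=(1,0)$, $Z=()$ and $\sigma=1$.
2. Make a pass, obtaining $Y$. Change the sign of $\sigma$, and let $Z$ be $Y$ without its last element.
3. Make a second pass, obtaining a new $Y$. Put $m=m(\gamma)$.
4. Change the sign of $\sigma$. Set $Z=(Y,m)$, $\gamma\leftarrow(x_m-x)\gamma$ and $d\leftarrow d+1$. Go to step 2.

### 6.2 Correctness and complexity

The first lemma shows that the nodes move only to the right. The second shows that the degree is raised only when necessary.

**Lemma 3.** *Consider a state of degree $d$ with $m=m(\gamma)\le N$. Assume that no nonzero element of $\Gamma_{d-1}$ satisfies the first $m-1$ inequalities. Then (10) has a solution, and the following statements hold.*

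1. *Case (R1) gives a state with larger $m(\gamma)$, and $(Z,m)$ is a $\sigma$-alternance of the new $\gamma$.*
2. *If the pass stops, $Y$ is a $(-\sigma)$-alternance. Otherwise (R2) and (R3) give a state with a larger sum of nodes.*
3. *In (R2) and (R3), $m(\gamma)$ is unchanged and $\sigma[\gamma_{\rm old}(x_m),\gamma_{\rm new}(x_m)]\le0$.*

**Lemma 4.** *Suppose that the assumption of Lemma 3 holds at the start of degree $d$, and that the second pass stops with $m(\gamma)=m$. Then no nonzero element of $\Gamma_d$ satisfies the first $m$ inequalities.*

**Theorem 3.** *For arbitrary points $\xi_1<\dots<\xi_n$, the following problems are solvable in strongly polynomial time.*

1. *Given finite bounds $\alpha<\beta$, find the least $d$ for which (8) is solvable, together with a solution. This takes $O(n(d+1)^2)$ steps of Algorithm 2.*
2. *Given $a\in\mathbb R^n$ and $d<n$, find $E_d$ exactly, as a specified real root of an explicitly computed polynomial.*

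The three statements are proved in the Appendix.

## 7 Conclusion

Processing the inequalities in their natural order, and always releasing the last contact, makes the exchange process monotone. This gives strongly polynomial algorithms for totally nonnegative systems of inequalities and for discrete Chebyshev approximation by Haar systems, splines and rational functions.

The results concern exact arithmetic, and we have not studied rounding errors or practical running times. They do not bound the number of iterations of the algorithm in [1]. Nor do they cover Chebyshev matrices with minors of both signs, which can arise in alternating minimization. We also leave open whether an arbitrary linear function can be minimized over (2) in strongly polynomial time when $V$ is weakly Haar.

## Appendix. Proofs of Lemma 3, Lemma 4 and Theorem 3

### A.1 Proof of Lemma 3

By genericity, $\dim\Gamma_Z=2$. Complete $\gamma$ to a basis $\gamma,\eta_0$ of this space. The polynomial $[\gamma,\eta_0]$ has degree at most $2d$ and vanishes at all nodes, so it equals $c\,\omega$ for some constant $c$.

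The constant $c$ is the determinant of the coefficient vectors of $x^d$ in $\gamma$ and $\eta_0$. If $c=0$, a nonzero combination of them lies in $\Gamma_{d-1}$ and is annihilated by $2d$ of the functionals. This contradicts genericity, or $\Gamma_{-1}=\{0\}$ when $d=0$. Thus a multiple of $\eta_0$ satisfies the first equation in (10). Since $\lambda_m(\gamma)\ne0$, adding a multiple of $\gamma$ gives the second.

Below, $\gamma$ denotes the pair after the addition of $t\eta$. The identity $[\gamma,\eta]=-\sigma\omega$ still holds, so $\gamma\ne0$.

Suppose that $j\notin Z$ and $\gamma(x_j)=\tau c_j$, and let $k$ be the number of nodes smaller than $j$. Evaluating the identity at $x_j$ gives

$$
\tau\lambda_j(\eta)=-\sigma\omega(x_j),\qquad
\operatorname{sign}\omega(x_j)=(-1)^k. \tag{11}
$$

**Case (R1).** Take $j=m$ and $k=2d$ in (11). Then $\operatorname{sign}\tau=-\sigma$, which is the sign required in position $2d+1$. This proves statement 1.

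**Case (R2).** Since $\lambda_j(\eta)<0$, the index $j$ is not a node, and (11) gives $\operatorname{sign}\tau=\sigma(-1)^k$. If $k\ge1$, the index $j>z_k$ can therefore replace $z_k$. If $k=0$, the sequence $(j,Z)$ is a $(-\sigma)$-alternance.

**Case (R3).** Put $z=z_k$. Since $\gamma(x_z)=0$, we have $\gamma=(x-x_z)\gamma_0$ with $0\ne\gamma_0\in\Gamma_{d-1}$. Divide the first equation of (10) by $x-x_z$ and evaluate at $x_z$. This gives

$$
\tau_k(\eta)\,\lambda_z(\gamma_0)=\sigma\omega'(x_z).
$$

The right side has sign $\sigma(-1)^k$, and $\tau_k(\eta)$ has the opposite sign. Hence $\lambda_z(\gamma_0)<0$. The new pair $\tilde\gamma=(x-x_j)\gamma_0$ has the following properties.

- At the removed node, $\lambda_z(\tilde\gamma)>0$ because $x_z<x_j$.
- At the inserted node, $\tilde\gamma(x_j)=0$.
- At indices outside $[z,j]$, the value of $\gamma$ is multiplied by a positive number. Nodes there keep their positions in $Z$.
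- All indices strictly between $z$ and $j$ are nodes. Their values are multiplied by negative numbers, and their positions decrease by one.

Thus the new sequence is a $\sigma$-alternance of $\tilde\gamma$, and $\tilde\gamma$ satisfies the first $m-1$ inequalities.

We have $j\le m$, because $m$ is not a node. If $j=m$, then $-\gamma_0$ would satisfy the first $m-1$ inequalities, contrary to the assumption. So $j<m$, and we obtain a state. This completes statement 2.

In (R2) and (R3), the value $\lambda_m(\gamma)$ remains negative after the addition of $t\eta$. For this addition, the expression in statement 3 equals $-t\omega(x_m)\le0$. Case (R3) then multiplies $\gamma(x_m)$ by a positive number. This proves statement 3. ∎

### A.2 Proof of Lemma 4

Suppose that a nonzero $\gamma'\in\Gamma_d$ satisfies the first $m$ inequalities. By genericity, at most $2d+1$ functionals vanish on it, and these are independent. After a small perturbation, we may assume that all $m$ inequalities are strict.

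Let $\gamma\in\Gamma_d$ have a $\rho$-alternance $z_1<\dots<z_{2d+1}<m$, where $\rho=\pm1$. The polynomial $[\gamma,\gamma']$ has degree at most $2d$, and its value at $x_{z_k}$ is $\tau_k\lambda_{z_k}(\gamma')$. The $k$-th Lagrange basis polynomial for these points has sign $(-1)^{2d+1-k}$ at $x_m$. Therefore

$$
\rho\,[\gamma(x_m),\gamma'(x_m)]\le0. \tag{12}
$$

Let $\sigma$ be the sign used in the second pass. Let $\gamma^0$ be the first pair in this pass with $m(\gamma^0)=m$, and let $\gamma^1$ be the last.

The pair $\gamma^0$ has a $\sigma$-alternance of length $2d+1$ below $m$. If $\gamma^0$ starts the pass, this alternance is the output of the first pass. Otherwise it is given by statement 1 of Lemma 3. The pair $\gamma^1$ has a $(-\sigma)$-alternance of the same length below $m$.

Put $u=\gamma^0(x_m)$, $v=\gamma'(x_m)$ and $w=\gamma^1(x_m)$, and write $\ell=[c_m,\cdot\,]$. Then $\ell(u)<0$, $\ell(w)<0$ and $\ell(v)>0$. Adding a small constant vector to $\gamma'$, we may assume that $[u,v]\ne0$. By (12),

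$$
\sigma[u,v]<0,\qquad\sigma[v,w]\le0 .
$$

Any three vectors in the plane satisfy

$$
[u,w]\,\ell(v)=[v,w]\,\ell(u)+[u,v]\,\ell(w). \tag{13}
$$

Applied to three vectors in the half-plane $\ell<0$, this identity shows that the relation $\sigma[\cdot,\cdot]\le0$ is transitive there. Statement 3 of Lemma 3 therefore gives $\sigma[u,w]\le0$.

Now multiply (13) by $\sigma$. The left side is nonpositive and the right side is positive, a contradiction. ∎

### A.3 Proof of Theorem 3

**Generic systems.** The assumption of Lemma 3 holds for $d=0$, and it persists within each degree because $m(\gamma)$ never decreases. By Lemma 3, step 2 of Algorithm 2 produces a state.

Step 4 multiplies the values before $x_m$ by positive numbers and makes the value at $x_m$ zero. It thus produces a state of degree $d+1$ with $m(\gamma)>m$. By Lemma 4, this state again satisfies the assumption of Lemma 3.

In a pass of degree $d$, each step except the last increases either $m(\gamma)$ or the sum of the nodes, and decreases neither. A pass therefore has at most $(2d+1)N+1$ steps. By genericity, (9) is solvable in $\Gamma_{n-1}$. Hence the algorithm returns a solution of the least possible degree $d$ after $O(n(d+1)^2)$ steps.

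**Reduction to a generic system.** We use symbolic perturbation, as in [24]. For $i=1,\dots,n$, put

$$
\begin{aligned}
x_{2i-1}&=\xi_i, & c_{2i-1}&=(1,\ \alpha_i+\delta^{2i-1}),\\
x_{2i}&=\xi_i+\varepsilon, & c_{2i}&=-(1,\ \beta_i-\delta^{2i}).
\end{aligned}
$$

Here $\delta>0$ is sufficiently small, and $\varepsilon>0$ is sufficiently small in terms of $\delta$. For such parameters, a nonzero polynomial $\sum f_{kl}\varepsilon^k\delta^l$ has the sign of its nonzero coefficient with the lexicographically least $(k,l)$. Only finitely many polynomials will occur, so one choice of parameters serves for all of them.

Write $c_j=\pm(1,f_j)$. For a set $T$ of $2d+2$ indices, Laplace expansion expresses the determinant of the corresponding functionals on $\Gamma_d$ as

$$
\sum_{S\subset T,\ |S|=d+1}\pm\,W(S)\,W(T\setminus S)\prod_{j\in S}f_j ,
$$

where $W$ is the Vandermonde determinant of the indicated points. The degree of $f_j$ in $\delta$ is $j$. The highest power of $\delta$ therefore occurs only for the set $S$ of the $d+1$ largest indices, and its coefficient is a nonzero polynomial in $\varepsilon$. This proves genericity for $d\le n-1$. It follows for larger $d$ because $\Gamma_{n-1}\subset\Gamma_d$.

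**Cost of the symbolic run.** A state remains valid when $\gamma$ is multiplied by a positive number. After (R1) or (R2), the pair $\gamma$ is determined up to a scalar by $2d+1$ equations $\lambda_j(\gamma)=0$. After (R3), or after raising the degree, it is $x-x_j$ times an element of $\Gamma_{d-1}$ determined up to a scalar by $2d-1$ such equations.

After each step we recompute $\gamma$ from the cofactors of these equations, with the correct sign. Its coefficients are then polynomials in $\varepsilon,\delta$ whose degrees are polynomial in $n$ and whose coefficients have polynomial bit length. They can be computed by evaluation at integer points, Gaussian elimination and interpolation. By Cramer's rule, the same holds for the numerators and denominators in (10) and in the choice of $t$. Thus the symbolic run is strongly polynomial.

**Recovering a solution of (8).** Let $d$ be the degree returned. Every solution of (8) solves the perturbed system for small parameters, so (8) has no solution of smaller degree.

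Conversely, divide the returned pair by the largest power of $\varepsilon$ that divides it, and set $\varepsilon=0$. For all sufficiently small $\delta>0$, this gives a nonzero pair $(q,p)\in\Gamma_d$ with

$$
(\alpha_i+\delta^{2i-1})\,q(\xi_i)\le p(\xi_i)\le(\beta_i-\delta^{2i})\,q(\xi_i),
\qquad
\alpha_i+\delta^{2i-1}<\beta_i-\delta^{2i}.
$$

Cauchy's lower bound for the nonzero roots of the polynomials involved gives an explicit admissible $\delta$.

It follows that $q(\xi_i)\ge0$, and that (8) holds wherever $q(\xi_i)>0$. The remaining points are common zeros of $p$ and $q$, so there are at most $d$ of them. Let $p_1$, of degree at most $d$, interpolate $(\alpha_i+\beta_i)/2$ at these points. Then $(q+\theta,\ p+\theta p_1)$ satisfies (8) for small $\theta>0$, and a ratio test gives such a $\theta$. This proves statement 1.

**The optimal error.** We use the following fact from [25, Chapter 10]. The real roots of a family of univariate polynomials can be encoded and sorted, and the signs of further polynomials at these roots can be determined. The number of arithmetic operations and comparisons is polynomial in the number and degrees of the polynomials, and the bit lengths remain polynomial.

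Take $\alpha_i=a_i-h$ and $\beta_i=a_i+h$, and treat $h$ as a third variable. Each choice in the symbolic run is determined by the signs of polynomially many polynomials in $h$, of polynomial degree and bit length. Hence the run can be carried out at any positive encoded root $h$, and it decides whether $E_d<h$.

Now repeat the simulation from the proof of Theorem 2. Start with $h_-=0$ and $h_+=\|a\|_\infty+1$, and maintain $h_-\le E_d<h_+$. At each choice, sort the roots of the relevant nonzero polynomials and shrink the interval by binary search until its interior contains none of them.

At the end, all $h\in(h_-,h_+)$ give the same answer. Values close to $h_+$ exceed $E_d$, so every value in the interval does. Hence $E_d=h_-$, which is either zero or an encoded root. This proves statement 2. ∎
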